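# The Value of Random-Path Probes under Independent-Increment Tree Priors: A Square-Root Law for Upward Jumps and an Exponent Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Jerge and Jana (2026) model test-time search as a tree bandit with cheap random-path probes and a piecewise smooth reward. We ask how much any learner can gain from such structure when rewards are sums of i.i.d. mean-zero edge increments and the observation noise is Gaussian. We prove a limit on the expected value reachable with $n$ adaptive queries that holds for every increment law, depth and branching factor. A probe-only algorithm attains it up to universal constants for large budgets on sufficiently deep trees, provided that a leaf's variance is at most the noise variance. In that regime, a prior with upward discontinuities yields a gain of order $\sqrt n$, with a coefficient set by the truncated fourth moment of those jumps. Every other prior yields $O(n^{1/4})$. Each exponent in $(0,1/4]$ occurs, and none in $(1/4,1/2)$ does. For jumps of a single height, the cost of exploiting hidden discontinuities is quadratic in the number exploited.

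## 1 Introduction

A search over partial generations often scores a prefix by completing it at random and grading the result. Jerge and Jana (2026) formalize this as a *random-path probe* in a multi-fidelity tree bandit. Their method, CANOPY, flags discontinuities with probes and then evaluates leaves in the flagged cells. Under a detection margin, their cost bound is a structural term plus one term per discontinuity.

Their lower bound concerns only the choice of a leaf inside one flagged cell. It leaves open how many queries the structural search needs, and so how large the advantage of guided search over best-of-$N$ can become. We study an average-case form of this question. If the smooth variation and the discontinuities are drawn at random, what is the best value that a given budget can buy?

**Contributions.** We place i.i.d. mean-zero increments of arbitrary law on the edges. Small increments form the smooth part of the reward, and rare large ones form its discontinuities. We make three contributions.

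First, we bound the value reached by every adaptive learner, even one for which leaf evaluations are as cheap as probes (Theorem 1). The bound loses no logarithm and needs no Gaussian component, density or symmetry in the prior.

Second, we match the bound up to universal constants for large budgets in the deep-tree limit, when the leaf variance is at most the noise variance (Theorem 2). The algorithm uses each probe to test for jumps of all heights at once.

Third, we derive a gap in the possible growth exponents in that limit, and a quadratic price for hidden discontinuities (Section 4).

**Overview of consequences.** In the regime of Theorem 2 the optimal gain is as follows.

| Prior | Gain from $n$ queries |
|---|---|
| Any prior with upward jumps | $\Theta(n^{1/2})$ |
| Smooth part plus arbitrary downward jumps | $\Theta(n^{1/4})$ |
| Downward power-law jumps of index $\alpha\in(1,2)$ only | $\Theta(n^{(\alpha-1)/(\alpha+2)})$ |

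At large budgets, upward discontinuities are therefore worth more than all of the smooth structure, however rare they are.

## 2 Background

**Multi-fidelity tree bandits.** We use the feedback model of Jerge and Jana (2026). Evaluating a leaf $x$ costs $c_\ell$ and returns $\mu(x)+\eta$, with fresh noise $\eta\sim\mathcal N(0,\sigma^2)$. Probing an internal node costs $c_p\le c_\ell$ and returns the same kind of observation at a uniformly random leaf below it.

**Sums of small increments.** Let $\nu_D$ be mean-zero laws such that $Dz^2\nu_D(dz)$ converges weakly to a finite measure $\Lambda$. A sum of $(h+o(1))D$ independent draws from $\nu_D$ then converges in law to the variable $X_h$ with

$$\mathbb E\exp(iuX_h)=\exp\Big(h\int\frac{\exp(iuz)-1-iuz}{z^2}\,\Lambda(dz)\Big)$$

(Billingsley, 1995, §28). The atom $\Lambda(\{0\})$ is the Gaussian variance. Jumps of height $z\ne0$ occur at rate $\Pi(dz)=z^{-2}\Lambda(dz)$.

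## 3 Theory

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 3.1 Notation and Preliminaries

**The structure.** The tree is complete and $b$-ary, with $b\ge2$ and depth $D$. Its edges carry independent increments $g_e$ with a common mean-zero law $\nu$. We write $e\preceq u$ if $e$ lies on the path from the root to $u$. Put $S(u)=\sum_{e\preceq u}g_e$, and let each leaf have mean $\mu(x)=S(x)$.

The *variance measure* of the prior is $\Lambda(dz)=Dz^2\nu(dz)$. Its mass $V$, possibly infinite, is the variance of a leaf. Our results involve two functionals of it:

$$\chi(r)=\int\frac{\Lambda(dz)}{\max\{r,|z|\}},\qquad \kappa=\int_{z>0}\min\Big\{1,\frac{z^2}{\sigma^2}\Big\}\,\Lambda(dz).$$

Thus $\chi(r)=D\,\mathbb E\min\{g^2/r,|g|\}$. If $g\le\sigma$, then $\kappa=D\,\mathbb E g_+^4/\sigma^2$.

A *deep family* is a sequence of laws $\nu_D$ as in Section 2. For a deep family, $V$, $\chi$ and $\kappa$ refer to the limit $\Lambda$.

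**Feedback and objective.** A learner knows $\nu$ and $\sigma$, makes at most $n\ge1$ adaptive queries of either type, and returns a leaf $\hat x$. Let $G(n)$ be the supremum of $\mathbb E\mu(\hat x)$ over learners. A blind guess has value $0$, so $G(n)$ is the gain from search.

A budget $B$ allows at most $n=\lfloor B/c_p\rfloor$ queries, and our algorithms only probe. Both theorems therefore apply to budget $B$ with this $n$, at every cost ratio.

### 3.2 The Staged Search Algorithm

We describe our algorithms in the *limit game* of a deep family with $V\le\sigma^2$. Depth is rescaled to $[0,1]$. The learner may attach to any existing node a new branch of length $h$, which adds an independent copy of $X_h$ to $S$. A probe of $u$ returns $S(u)+\xi$, where $\xi$ is a fresh copy of $X_1+\eta$. The learner returns a node and earns its value $S$. Lemma 4 transfers strategies from this game to the tree.

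The search proceeds in stages. Each stage grows candidates below the current node $w$ and moves to one of them. The choice uses a variant of median elimination (Even-Dar et al., 2006).

**Lemma 1.** *Give each of $k$ nodes a score equal to $S(u)$ plus a known offset. For every integer $m\ge1$, at most $16km$ probes suffice to select a node whose expected score is within $C\sigma/\sqrt m$ of the largest.*

Two candidates per stage suffice to exploit the smooth variation. To exploit jumps, we generate the candidates with a screen.

### 3.3 Screening All Jump Heights at Once

Suppose that depth is charged at rate $\theta$. A jump of height $z$ is then useful only within distance about $z/\theta$ of $w$. Testing a branch for it takes about $\sigma^2/z^2$ probes. Larger jumps can thus lie deeper and be tested faster, so their tests can run underneath the tests for smaller ones.

Fix $q$, and set $z_i=\sigma4^{-i}$ and $h_i=z_i/(8\theta)$ for $|i|\le q$. For $0\le j\le q$ set $m_j=m_016^j$ and $\epsilon_j=c_14^{-j}$, where $m_0$ and $c_1$ are universal. Let $p_0=\mathbb P(\xi>0)$.

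**Algorithm 1 (screen).** The inputs are a node $w$, an estimate $\hat S$ of $S(w)$, and a multiple $T$ of $m_q$. The screen keeps a path that descends from $w$ through pieces $q,q-1,\dots,-q$, where piece $i$ has length $h_i$. For $t=0,\dots,T-1$:

1. Call $t$ *$j$-quiet* if $m_j$ divides $t$ and, for all $0\le a\le j$ and all $\sqrt{m_am_j}\le\ell\le t$, the last $\ell$ recorded bits have mean below $p_0+\epsilon_a$.
2. If $t$ is $j$-quiet for some $j$, take the largest such $j$ and replace all pieces $i\le j$ by new branches. At $t=0$ this creates the whole path.
3. Probe the bottom of the path, and record the bit $1\{\text{response}>\hat S\}$.

The screen returns its last path.

### 3.4 Guarantees

**The limit for every learner.**

**Theorem 1.** *For every mean-zero law $\nu$, all $b,D,n$, every $\sigma>0$ and every $r\ge\sigma/\sqrt n$,*

$$G(n)\le C\Big(\chi(r)+\frac{nr^3}{\sigma^2}+\sqrt{n\kappa}\Big).$$

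*In particular, if $\sigma^2/n\le V<\infty$, the choice $r=(V\sigma^2/n)^{1/4}$ gives*

$$G(n)\le C\Big(V^{3/4}\big(n/\sigma^2\big)^{1/4}+\sqrt{nD\,\mathbb Eg_+^4}\,/\sigma\Big).$$

*Remark.* The proof cuts the queried tree into paths, once for each dyadic visit count. It exposes each increment before the learner has learned much about it, and exposes edges far along a path sooner than edges near its start. Each path then contributes the maximum of a walk with negative drift. Summing over the scales produces the third moment of that maximum, and hence the fourth moment of the upward jumps (Appendix A).

**Attainability.** For a deep family with $V>0$, let $r_n$ be the unique solution of $\chi(r)=nr^3/\sigma^2$.

**Theorem 2.** *Consider a deep family with $0<V\le\sigma^2$. There is $n_0=n_0(\Lambda,\sigma)$ such that, for each $n\ge n_0$ and $b\ge2$ and all sufficiently large $D$,*

$$G(n)\asymp\chi(r_n)+\sqrt{n\kappa}.$$

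*The implied constants do not depend on the family, and the lower bound uses probes only.*

*Remark.* With $T$ probes, the screen multiplies the chance that its path holds a useful jump of height $z$ by at least $cT\min\{1,z^2/\sigma^2\}$. It does so at all of its scales simultaneously. Their contributions add up to $\kappa$, with no loss in the number of scales (Appendix B).

## 4 Examples

**The exponent gap.**

**Corollary 1.** *In the setting of Theorem 2, for large $n$ and then large $D$:*

1. *If $\Lambda(0,\infty)>0$, then $G(n)\asymp\sqrt{n\kappa}$.*
2. *If $\Lambda(0,\infty)=0$, then $G(n)\le CV^{3/4}(n/\sigma^2)^{1/4}$. If also $V_0=\Lambda(\{0\})>0$, then $G(n)\asymp V_0^{3/4}(n/\sigma^2)^{1/4}$.*
3. *If $\Lambda$ has density proportional to $|z|^{1-\alpha}$ on $(-1,0)$, with $1<\alpha<2$, then $G(n)=\Theta(n^{(\alpha-1)/(\alpha+2)})$, with constants depending on $\Lambda$ and $\sigma$.*

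*Proof.* Since $\chi(r)\le V/r$, we have $r_n\le(V\sigma^2/n)^{1/4}$, and so $\chi(r_n)\le V^{3/4}(n/\sigma^2)^{1/4}$. Also $\kappa>0$ exactly when $\Lambda(0,\infty)>0$. As $r\to0$, dominated convergence gives $r\chi(r)\to V_0$. In the third case $\chi(r)=\Theta(r^{1-\alpha})$. Apply Theorem 2. ∎

**The price of hidden discontinuities.** Let $1\le K\le D$ and $g_e=\Delta(\beta_e-K/D)$, where $\Delta>0$ and $\beta_e\sim\mathrm{Bernoulli}(K/D)$. The reward is piecewise constant, and a random path meets $K$ jumps of height $\Delta$ on average. Let $Q$ be the expected number of jumps on the returned path.

**Corollary 2.** *Every learner has $Q\le C(K+\Delta\sqrt{Kn}/\sigma)$. If $K\Delta^2\le\sigma^2$, this order is attained for large $n$ and then large $D$.*

*Proof.* Here $\mathbb E\mu(\hat x)=\Delta(Q-K)$, $\chi\le2K\Delta$ and $\kappa\le K\Delta^4/\sigma^2$. For $n\ge\sigma^2/\Delta^2$, apply Theorem 1 with $r=\sigma/\sqrt n$. Smaller $n$ follow by monotonicity. The limiting variance measure is $K\Delta^2\delta_\Delta$, so Corollary 1 gives the converse. ∎

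Collecting $Q\gg K$ discontinuities thus takes at least $c\,(Q^2/K)\,\sigma^2/\Delta^2$ queries. The price per discontinuity exceeds the cost $\sigma^2/\Delta^2$ of one comparison by a factor of order $Q/K$.

**Scope of the results.** Our model is average-case and does not confine rewards to $[0,1]$. We count discontinuities per path, as Jerge and Jana do when they measure pivotal steps, whereas their theorems count them over the whole tree. We also assume no detection margin. Our results bound the cost of structural search in this model. They do not show that the particular term $c_0$ of that paper is necessary on every instance.

## 5 Related Work

**Search in random trees.** Karp and Pearl (1983), Aldous (1992), Pemantle (2009) and Addario-Berry and Maillard (2020) study near-optimal paths when increments or internal values are observed exactly. Hennig et al. (2010) and Dorard and Shawe-Taylor (2010) use Gaussian tree priors with leaf feedback. Wüthrich et al. (2021) bound the fraction of the optimum reachable under general Gaussian priors. For Gaussian increments, the information bound of Russo and Zou (2016) limits the gain to $O(\sqrt n)$, which is too weak to exhibit the gap in Corollary 1. We know of no published matching bounds for noisy rollouts under general increment laws.

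**Multi-fidelity and guided search.** The closest work is Jerge and Jana (2026), whose lower bound is described in Section 1. Chen and Chen (2026) treat minimax trees with two fidelities. Zhu and Lu (2026) prove worst-case lower bounds for sampling with an approximate reward model.

**Techniques.** The truncated moment $\chi$ is the one Klass (1980) used to estimate the mean absolute value of a sum. Each scale of our screen resembles quickest search (Lai et al., 2011). The square-root balance between depth and time also appears in the online selection of increasing subsequences (Samuels and Steele, 1981).

## 6 Discussion

For deep trees with i.i.d. increments and $V\le\sigma^2$, two truncated moments determine the value of a large budget. Access to leaf evaluations changes that value by at most a constant factor. Theorem 1 holds without these restrictions on depth, budget and variance, but we have not shown it to be tight outside them. The case $V\gg\sigma^2$, where the randomness of a rollout dominates the observation noise, is the main one left.

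# Appendix

## A The Limit for Every Learner

### A.1 Setup and Lemmas

Rescale so that $\sigma=1$. We may assume $\nu\ne\delta_0$ and $\kappa<\infty$. A probe can be simulated by evaluating a random leaf. After fixing its internal randomness, we may therefore take the learner to be deterministic and to use only leaf evaluations.

Put $r_j=2^{-j/2}$ and $J=\max\{0,\lfloor\log_2r^{-2}\rfloor\}$. In this appendix a subscript on $r$ always refers to this grid. Then

$$2^J\le n,\qquad 2^J-1\le r^{-2},\qquad r_J\le\min\{1,\sqrt2\,r\},\qquad r\le r_J\ \text{ if }J\ge1.\tag{1}$$

After the learner chooses $\hat x$, append $2^J$ evaluations of $\hat x$. There are now at most $2n$ queries. The following construction depends on a parameter $\theta>0$ and is hidden from the learner.

**Ranks.** For $0\le j\le J$, an edge *reaches rank $j$* when the $2^j$-th query through it has been chosen but not yet answered. The edges of a query are processed from the root down. An edge therefore reaches each rank after its parent edge does.

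**Strands.** Suppose $e$ reaches rank $j$. If it has a parent edge and is the first of its siblings to reach rank $j$, it extends its parent's *$j$-strand*. Otherwise it starts a new $j$-strand.

Strands are downward paths, and the path to $\hat x$ meets each strand in an initial segment. The last edges of the $j$-strands form an antichain, and each carries at least $2^j$ queries. Hence there are at most $2nr_j^2$ strands of rank $j$. We index them by rank and order of creation, and treat uncreated ones as empty.

**Opening.** Each index $s$ of rank $j<J$ receives an independent threshold $H_s$ with

$$\mathbb P(H_s\le x)=\min\{1,(\theta x/r_j)^3\}.$$

At rank $J$ we set $H_s=0$. All edges start closed. The edges that are closed when they join strand $s$ are numbered $1,2,\dots$ in order. Such an edge is *opened by $s$*, at that moment, if its number exceeds $H_s$.

Every edge on the path to $\hat x$ is opened exactly once. Since $H_s\le r_j/\theta$,

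$$\#\{e:\ e\text{ reaches rank }j\text{ and stays closed}\}\le 2nr_j^3/\theta.\tag{2}$$

For an opened edge $e$, let $\mathcal G_e$ be generated by the thresholds, the transcript up to its opening, and the increments of the edges opened earlier. Taken in the order of opening, these $\sigma$-fields form a filtration.

Define $\omega(x)=x\min\{1,x^2+r^2\}$.

**Lemma 2.** *Assign integrable random weights $w_e$ to the opened edges. Let $M_s$ be the maximum over $l\ge0$ of the sum of $w_e-\theta$ over the first $l$ edges opened by $s$. Suppose that, given the thresholds, each $M_s$ is stochastically dominated by a fixed variable $M$. Then*

$$\mathbb E\sum_{e\preceq\hat x}w_e\le4\theta D+Cn\,\mathbb E\,\omega(M).$$

*Proof.* Let $k_s$ count the numbered edges of $s$ on the path to $\hat x$. The edges of this path that $s$ opens are the first ones it opens, and there are none unless $H_s<k_s$. Hence

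$$\sum_{e\preceq\hat x}(w_e-\theta)\le\sum_s\theta H_s1\{H_s<k_s\}+\sum_s(M_s-\theta H_s)_+.$$

The count $k_s$ depends only on the transcript and on thresholds of lower rank, so it is independent of $H_s$. Direct integration gives $\mathbb E[H_s1\{H_s<k\}]\le3\,\mathbb E(k-H_s)_+$ for every $k\ge0$. Strand $s$ opens at least $(k_s-H_s)_+$ of the $D$ edges on the path. The first sum therefore has mean at most $3\theta D$.

The second sum has mean at most

$$2n\sum_{j<J}r_j^2\,\mathbb E\big[M\min\{1,M^3/r_j^3\}\big]+2nr_J^2\,\mathbb EM.$$

Splitting the geometric series at $r_j=x$ shows that $\sum_{j\ge0}r_j^2\min\{1,x^3/r_j^3\}\le C\min\{1,x^2\}$. Together with (1), this proves the lemma. ∎

For $k\le J$, let $W_e^k$ be the sum of the noises of the queries through $e$ that are answered while $e$ is closed and has rank below $k$. Note that $W_e^0=0$. Put

$$U_e^k=\exp(2r_k|W_e^k|)\,1\{r_k|W_e^k|\ge1\}.$$

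**Lemma 3.** *Summing over all edges of the tree, $\mathbb E\sum_eU_e^k\le Cnr_k^3/\theta$.*

*Proof.* Write $W_e^k=\sum_{j<k}W_{e,j}$, grouping the queries by the rank of $e$ when they are answered. The term $W_{e,j}$ vanishes outside the event $R_{e,j}$ that $e$ reaches rank $j$ and stays closed. This event is decided before any of the noise in $W_{e,j}$ is drawn.

On $R_{e,j}$, the term is a sum of at most $r_j^{-2}$ predictably selected standard normals. Pad it with independent normals to exactly that number. For convex $\varphi\ge0$ with $\varphi(0)=0$, Jensen's inequality gives

$$\mathbb E\varphi(\lambda W_{e,j})\le\mathbb P(R_{e,j})\,\mathbb E\varphi(\lambda Z/r_j),\qquad Z\sim\mathcal N(0,1).$$

Take $\varphi(x)=x^8\exp(2|x|)$ and $a_j=\frac16(r_k/r_j)^{1/2}$. Since $\sum_{j<k}a_j\le1$, convexity yields

$$U_e^k\le\varphi(r_kW_e^k)\le\sum_{j<k}\varphi(r_kW_{e,j}/a_j).$$

Moreover $\mathbb E\varphi\big(6(r_k/r_j)^{1/2}Z\big)\le C(r_k/r_j)^4$. By (2), the total is at most

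$$C\sum_{j<k}\frac{nr_j^3}{\theta}\Big(\frac{r_k}{r_j}\Big)^4\le\frac{Cnr_k^3}{\theta}.\qquad∎$$

### A.2 Formal Proof of Theorem 1

Write $\chi=\chi(r)$. In Steps 1–3 we assume $\mathbb P(|g|>r)\le1/60$.

**Step 1: Small increments.** Take $\theta=900\chi/D$. Define

$$\bar g_e=g_e1\{|g_e|\le r\},\qquad F(z)=r\big(\exp(z/r)-1\big)1\{|z|\le r\},\qquad \zeta_e=\mathbb E[F(g_e)\mid\mathcal G_e].$$

Let $w_e=\bar g_e-\zeta_e$. Then

$$\mathbb E[\exp(w_e/r)\mid\mathcal G_e]=(1+\zeta_e/r)\exp(-\zeta_e/r)\le1.$$

By Ville's inequality, $\mathbb P(M_s>x)\le\exp(-x/r)$ given the thresholds. Lemma 2 gives

$$\mathbb E\sum_{e\preceq\hat x}(\bar g_e-\zeta_e)\le4\theta D+Cnr^3.\tag{3}$$

To control $\zeta_e$, condition further on all other increments and on $1\{|g_e|\le r\}$. Call the resulting conditional expectation $\zeta_e^*$. It is zero if $|g_e|>r$. Otherwise Bayes' rule gives

$$\zeta_e^*=\frac{\int_{[-r,r]}F\exp(L)\,d\nu}{\int_{[-r,r]}\exp(L)\,d\nu},\qquad L(z)=z(W_e^J+mg_e)-\frac{mz^2}2,$$

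where $m\le2^J-1\le r^{-2}$ counts the queries through $e$ answered before its opening.

With $u=r|W_e^J|+3/2$, we have $|L(z)|\le u|z|/r$ on $[-r,r]$. The denominator is thus at least $\exp(-u)/2$. On the same interval,

$$|F(z)\exp(L(z))-z|\le|F(z)|\,|\exp(L(z))-1|+|F(z)-z|\le3\exp(u)\,z^2/r.$$

Since $\nu$ has mean zero, $\big|\int_{[-r,r]}z\,d\nu\big|\le\mathbb E[|g|;|g|>r]$. The numerator is therefore at most $3\exp(u)\chi/D$. It follows that $\zeta_e^*\le\theta\exp(2r|W_e^J|-2)$, and by (1), $(\zeta_e^*-\theta)_+\le\theta U_e^J$.

Jensen's inequality and Lemma 3 now give $\mathbb E\sum_{e\text{ opened}}(\zeta_e-\theta)_+\le Cnr^3$. Combining this with (3),

$$\mathbb E\sum_{e\preceq\hat x}\bar g_e\le C(\chi+nr^3).\tag{4}$$

**Step 2: Anticipated jumps.** Run the construction again with $\theta=(120\chi+\sqrt{n\kappa})/D$. Fix an edge $e$, and let $\mathbb P_z$ be the law given $g_e=z$. Let $\rho_e(z)$ be the likelihood ratio of $\mathbb P_z$ to $\mathbb P$ on $\mathcal G_e$. Given $\mathcal G_e$, the increment $g_e$ has law $\rho_e(z)\nu(dz)$. Call an opened edge *anticipated* if $g_e>r$ and $\rho_e(g_e)>30$.

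Fix $z>r$. Let $k$ be the largest index in $\{0,\dots,J\}$ with $r_k\ge z$, or $k=0$ if there is none. By (1), $r_k\le\min\{1,\sqrt2z\}$.

Let $E=\{e\text{ is opened and }\rho_e(z)>30\}$. Stop the transcript when $e$ is opened or reaches rank $k$. The event $E\cup R_{e,k}$ is determined by the stopped transcript, the thresholds and the other increments.

For $|z'|\le r$, the likelihood ratio of $\mathbb P_z$ to $\mathbb P_{z'}$ on these data is at most

$$\exp\big((z-z')W_e^k\big)\le\exp(2r_k|W_e^k|),$$

where $W_e^k$ is the noise under $\mathbb P_{z'}$. Average over $z'\in[-r,r]$, a set of $\nu$-mass at least $1/2$. This gives

$$\mathbb P_z(E)\le2\,\mathbb E\big[\exp(2r_k|W_e^k|);\,E\cup R_{e,k}\big]\le15\,\mathbb P(E)+15\,\mathbb P(R_{e,k})+2\,\mathbb EU_e^k.$$

By the definition of $E$, $\mathbb P_z(E)\ge30\,\mathbb P(E)$, so the first term can be absorbed on the left. By (2) and Lemma 3, the sum of $\mathbb P_z(E)$ over all edges is at most $Cn\min\{1,z^3\}/\theta$. Integrating against $z\,\nu(dz)$ over $z>r$,

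$$\mathbb E\sum_{e\text{ anticipated}}g_e\le\frac{Cn\kappa}{\theta D}.\tag{5}$$

**Step 3: The remaining jumps.** Keep the same $\theta$, and let $w_e=g_e1\{g_e>r,\ \rho_e(g_e)\le30\}$. Let $\pi$ be $60\nu$ restricted to $(r,\infty)$. Its mass is at most $1$, and we may assume it is nonzero. For $x\ge0$,

$$\mathbb P(w_e>x\mid\mathcal G_e)\le\tfrac12\pi(x,\infty)\le1-\exp(-\pi(x,\infty)).$$

By successive quantile coupling, the weights along a strand are dominated by the unit-time increments of a compound Poisson process $Y$ with jump measure $\pi$. We may therefore take $M=\sup_t(Y_t-\theta t)$ in Lemma 2.

Put $\varrho=\theta^{-1}\int z\,d\pi\le1/2$. The Pollaczek–Khinchine formula (Asmussen and Albrecher, 2010, Ch. IV) states that $M$ has the law of $I_1+\dots+I_N$. Here all variables are independent, $\mathbb P(N=k)=(1-\varrho)\varrho^k$, and each $I_i$ has density $\pi(x,\infty)/(\varrho\theta)$.

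We have $\omega(\sum_{i\le N}I_i)\le N^3\sum_{i\le N}\omega(I_i)$ and $\mathbb EN^4\le C\varrho$. Since $\omega$ is increasing,

$$\mathbb E\,\omega(M)\le\frac C\theta\int_{z>r}z\,\omega(z)\,\nu(dz)\le\frac{C\kappa}{\theta D}.$$

Lemma 2 and (5) now give

$$\mathbb E\sum_{e\preceq\hat x}g_e1\{g_e>r\}\le4\theta D+\frac{Cn\kappa}{\the D}\le C(\chi+\sqrt{n\kappa}).\tag{6}$$

**Step 4: Synthesis.** Increments below $-r$ only lower $\mu(\hat x)$. Adding (4) and (6) proves the theorem when $\mathbb P(|g|>r)\le1/60$.

Otherwise, let $r'>r$ be the least number with $\mathbb P(|g|>r')\le1/60$. Then $\mathbb P(|g|\ge r')\ge1/60$, so $Dr'\le60\chi(r)$. Increments that are at most $r'$ contribute at most $Dr'$. The others are covered by (6) at $r'$, because $\chi(r')\le\chi(r)$. ∎

## B Analysis of the Staged Search

### B.1 Setup and Lemmas

*Proof of Lemma 1.* In round $i=0,1,\dots$, probe each survivor $\lceil m(3/2)^i\rceil$ times and keep the better half, rounded up. While at least two nodes remain, there are at most $2k2^{-i}$ of them. The total cost is thus at most $16km$.

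If the best survivor is dropped, every kept node has an estimate at least as large as its estimate. The best score then falls by at most that node's absolute error plus twice the average absolute error in the round. Since $\operatorname{Var}\xi\le2\sigma^2$, the expected fall is at most $3\sqrt2\,\sigma\,m^{-1/2}(2/3)^{i/2}$. Sum over $i$. ∎

**Lemma 4.** *Suppose a strategy in the limit game uses at most $n$ probes and boundedly many branches, takes their lengths from a finite set, and stays at depth at most $3/4$. Then a probe-only learner on the tree has expected value converging to that of the strategy as $D\to\infty$.*

*Proof.* All branches, probes and outputs that the strategy could use form a finite tree. Embed it in the $b$-ary tree, giving a branch of length $h$ a path of $\lfloor hD\rfloor$ edges and separating siblings within a bounded number of extra levels. Give each potential probe and each potential output its own unused subtree. To a probe at depth $t$, the learner adds an independent sample of $X_t$.

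The separating edges contribute $o(1)$ in $L^2$. By Section 2, the finite vector of node values and responses without their Gaussian noise converges in law to its counterpart in the game. Its second moments are bounded. Because of the Gaussian noise, the probability of each output is a continuous function of this vector. The expected values therefore converge. ∎

We now fix the constants of the screen. Since $\mathbb P(|X_1|\le2\sigma)\ge3/4$, the density of $\xi$ is at least $c/\sigma$ on $[-\sigma,0]$. Choose $c_1$ so that

$$\mathbb P(\xi+z_i/2>0)\ge p_0+2\epsilon_{\max\{i,0\}}\quad\text{for all }i.\tag{7}$$

Choose the integer $m_0$ so that $\sum_{l\ge0}\exp(-2c_1^2m_04^l)\le1/2$. Put $K_i=\Pi[z_i,\infty)$.

**Lemma 5.** *Fix $q$ and $T$, and suppose $|\hat S-S(w)|\le\theta^{-1/3}$. Let $E_i$ be the event that piece $i$ of the returned path has increment at least $z_i/2$, while each other piece has increment at most $\theta^{-1/3}$ in absolute value. For all large $\theta$, the events $E_i$ are disjoint and*

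$$\mathbb P(E_i)\ge P_i:=\frac{cT}\theta\,K_iz_i\min\{1,z_i^2/\sigma^2\}.$$

*Proof.* Draw in advance an increment for every piece and every time $t<T$, to be used if that piece is replaced at that time.

Let $a=\max\{i,0\}$. Call a multiple $t$ of $m_a$ *safe* if, for every $j$ with $a\le j\le q$, the first multiple of $m_j$ after $t$ is at least $\sqrt{m_am_j}$ later. At most a fraction $\sum_{j>a}4^{a-j}\le1/3$ of the multiples are unsafe.

For safe $t$, let $A_t$ be the event that the increment indexed by $(i,t)$ is at least $z_i/2$ and all others are at most $\theta^{-1/3}$ in absolute value. For large $\theta$ these events are disjoint. There are boundedly many increments, each of variance $O(1/\theta)$. Also $\liminf_{h\to0}\mathbb P(X_h\ge z_i/2)/h\ge K_i$, because a jump of height at least $z_i$ occurs with probability $(1+o(1))K_ih$ and the independent remainder tends to zero. Hence $\mathbb P(A_t)\ge(1-o(1))K_ih_i$.

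Condition on increments satisfying $A_t$. Setting the small increments and $\hat S-S(w)$ to zero changes the law of the $T$ bits by $o(1)$ in total variation, so we do this.

We use the maximal form of Hoeffding's inequality. The running mean of i.i.d. bits deviates by $\epsilon$ in a given direction, at some length $\ell\ge\ell_0$, with probability at most $\exp(-2\ell_0\epsilon^2)$.

The first $t$ bits have mean $p_0$. Reading them backwards, $t$ fails to be $a$-quiet with probability at most

$$\sum_{a'=0}^a\exp(-2c_1^2m_04^{a-a'})\le1/2.$$

If $t$ is $a$-quiet, the large increment enters the path. By (7), the bits have mean at least $p_0+2\epsilon_a$ for as long as it stays. With probability at least $1/2$, the running mean of such bits remains above $p_0+\epsilon_a$ at all lengths $\ell\ge m_a$.

On that event no later time $t'$ is $j$-quiet for any $j\ge a$. Indeed, if $m_j$ divides $t'$, safety makes $\ell=t'-t$ one of the windows tested against $\epsilon_a$. The piece therefore survives to the end.

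Summing over safe $t$ gives $\mathbb P(E_i)\ge(1-o(1))\,TK_ih_i/(6m_a)$. ∎

### B.2 Formal Proof of Theorem 2

**Step 1: The upper bound.** As $n\to\infty$, we have $r_n\to0$ and $nr_n^2/\sigma^2=\chi(r_n)/r_n\to\infty$. Theorem 1 therefore applies at $r=r_n$ for large $n$. The integrands defining $\chi(r_n)$ and $\kappa$ are bounded and continuous, so both functionals converge as $D\to\infty$. Since $\chi(r_n)>0$, the upper bound follows.

**Step 2: Attaining $\chi(r_n)$.** Let $Y$ be the difference of two independent copies of $X_h$. Its characteristic function is $\phi=\exp(-2h\psi)$, where $\psi(u)=\int(1-\cos uz)z^{-2}\Lambda(dz)$.

Suppose that $\mathbb E|Y|\le r/2$. For $0\le u\le1/r$ we then have $\phi(u)\ge1/2$, and hence $1-\phi(u)\ge h\psi(u)$. Using $1-\cos x\ge x^2/3$ for $|x|\le1$,

$$\mathbb E|Y|=\frac2\pi\int_0^\infty\frac{1-\phi(u)}{u^2}\,du\ge\frac{2h}\pi\int_0^{1/r}\frac{\psi(u)}{u^2}\,du\ge ch\chi(r).$$

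In every case, therefore, $\mathbb E|Y|\ge c\min\{r,h\chi(r)\}$.

Take $m=\lceil C\sigma^2/r_n^2\rceil$, $s=\lfloor n/(32m)\rfloor$ and $h=1/(2s)$. For large $n$ we have $s\asymp nr_n^2/\sigma^2$ and $h\chi(r_n)\ge r_n/2$.

Run $s$ stages, each comparing two new branches of length $h$ by Lemma 1. The better branch has expected increment $\mathbb E|Y|/2\ge cr_n$. If the constant in $m$ is large enough, selection loses at most half of this. The total gain is at least $csr_n\ge c\chi(r_n)$.

**Step 3: One stage of jump search.** Suppose $\kappa>0$, and put $\theta=\sqrt{n\kappa}$. By monotone convergence, we can choose $q$ so that

$$\sum_{|i|\le q}K_iz_i^2\min\{1,z_i^2/\sigma^2\}\ge\kappa/512.$$

Next choose $\delta>0$ so that $(\delta\theta/T)\sum_iP_i\le1/2$. Neither choice depends on $T$ or $n$. Let $k=\lfloor\delta\theta/T\rfloor$.

A stage first estimates $S(w)$ from $kT$ probes. For fixed $T$, the error is at most $\theta^{-1/3}$ with probability $1-o(1)$ as $n\to\infty$. The stage then runs $k$ screens, which are independent given the estimate.

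Its candidates are $w$ and the endpoints of the pieces on the returned paths. Candidate $u$ has score

$$S(u)-S(w)-\theta\,\big(\operatorname{depth}(u)-\operatorname{depth}(w)\big).$$

The score of $w$ is zero. Piece $i$ ends at distance at most $z_i/(6\theta)$ below $w$. On $E_i$ its endpoint therefore scores at least $z_i/4$ for large $n$.

Given an accurate estimate, thin each event $E_i$ so that its probability is exactly $P_i$. For any one screen, the chance that none of the other screens has such an event is at least $1/2$. The expected best score is thus at least

$$(1-o(1))\,\frac k8\sum_iP_iz_i\ge2c_2\delta\kappa,$$

with $c_2$ universal.

Choose $m$ so that the loss in Lemma 1 is at most $c_2\delta\kappa$. Then choose $T\ge16(2q+2)m$ to be a multiple of $m_q$. Selection costs at most $kT$ probes. For large $n$, a stage therefore costs at most $3\delta\theta$ probes and has expected score at least $c_2\delta\kappa$, given the past.

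**Step 4: Synthesis.** Run stages until the depth reaches $1/2$ or $\lfloor n/(3\delta\theta)\rfloor$ stages are complete. For large $n$ the depth never exceeds $3/4$. Let $\tau$ be the number of stages and $\hat u$ the final node. The scores telescope, so optional stopping gives

$$\mathbb ES(\hat u)\ge\mathbb E\big[\theta\operatorname{depth}(\hat u)+c_2\delta\kappa\tau\big]\ge\min\Big\{\frac\theta2,\ c_2\delta\kappa\Big\lfloor\frac n{3\delta\theta}\Big\rfloor\Big\}\ge c\sqrt{n\kappa}.$$

Use the better of this strategy and the one from Step 2, and transfer it to the tree by Lemma 4. ∎
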